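# The Computational Cost of the Rank Constraint in StablePCA: A Sharp Gap under an Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** StablePCA looks for the $k$-dimensional subspace that explains the most variance in the worst of several sources. Wang, Liu, Lei, Bach and Guo showed that an eigengap $\delta$ at a least favorable mixture of the sources makes the Fantope relaxation exact, so that the population problem reduces to a convex program. We show that estimation from samples still faces a computational barrier. With $n$ Gaussian samples per source in dimension $d$, the minimax loss of worst-case explained variance is, up to a logarithmic factor,
$$\varepsilon_n=\frac1{\sqrt n}+\min\Big\{\frac d{\delta n},\sqrt{\frac dn}\Big\}.$$
We prove that rounding the relaxation attains the rate $\min\{1,\varepsilon_n/\delta\}$, the square of the previous bound. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator improves on this rate by a power of $n$ when $n\ge d^2$ or $n\ll d/\delta^2$. Under the randomized exponential time hypothesis, the two bounds agree up to logarithmic factors. The proof hides a satisfying assignment in covariance matrices that determine it exactly, but whose samples do not reveal it.

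## 1 Introduction

A subspace fitted to data from several batches, hospitals or demographic groups should represent each of them well. StablePCA (Wang et al., 2025) asks for the rank-$k$ projection that maximizes the smallest explained variance among the sources. This problem is NP-hard in general (Tantipongpipat et al., 2019). Wang et al. therefore solve its convex relaxation over the Fantope and keep the leading $k$ eigenvectors of the solution.

They prove that the relaxation is exact when a least favorable mixture of the sources has an eigengap $\delta>0$. For known covariance matrices, this removes the computational difficulty. For estimated ones, their guarantees for the two outputs differ. The relaxed solution loses about $\varepsilon_n$ in worst-case explained variance, whereas their bound for the rounded subspace is of order $\sqrt{\varepsilon_n/\delta}$. Only the rounded output is a $k$-dimensional representation. How much of its extra loss can a better analysis, or a better algorithm, remove?

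### 1.1 Our results and contributions

A better analysis removes the square root, but no efficient algorithm can remove the factor $1/\delta$ in general. Table 1 lists the rates when $k$ is fixed and $d$ and $1/\delta$ are powers of $n$.

| Samples per source | Minimax rate | Best polynomial-time rate |
|---|---|---|
| $n\ge d^2/\delta^2$ | $1/\sqrt n$ | $1/(\delta\sqrt n)$ |
| $\max\{d^2,d/\delta^2\}\le n\le d^2/\delta^2$ | $d/(\delta n)$ | $d/(\delta^2n)$ |
| $d\ll n\ll d/\delta^2$ | $\sqrt{d/n}$ | $1$ |
| $d/\delta^2\le n\ll d^2$ | $d/(\delta n)$ | between $1/(\delta^2\sqrt n)$ and $d/(\delta^2n)$ |

*Table 1: Rates up to factors $n^{o(1)}$, assuming $\mathsf{NP}\ne\mathsf{RP}$. The symbol $\ll$ means smaller by a power of $n$. In the last row our bounds do not match.*

For example, let $d=1/\delta=n^{1/4}$. The eigengap is then far above the sampling noise $\sqrt{d/n}$. The earlier bound is $n^{-1/8}$, the best polynomial-time rate is $n^{-1/4}$, and exhaustive search attains $n^{-1/2}$.

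Our contributions are the following.

1. We prove a computational lower bound on instances whose population relaxation is exact (Theorem 2). It applies to every polynomial-time estimator and uses only worst-case hardness.
2. We sharpen the analysis of the estimator of Wang et al. (Theorem 1). It is rate-optimal among efficient estimators in the first three rows of Table 1.
3. We give three ways to hide a bit string in Gaussian sources while making it the unique StablePCA solution, with a prescribed eigengap (Section 5). Each yields one of those three rows.

### 1.2 Related literature

**Multi-source PCA.** Worst-group PCA was introduced by Samadi et al. (2018). Tantipongpipat et al. (2019) prove NP-hardness for known covariance matrices without an eigengap condition, and give a polynomial-time algorithm when the rank and the number of sources are fixed. Fries et al. (2026) prove consistency of the empirical solutions. Xu et al. (2026) obtain perturbation bounds for a regularized variant under a stronger eigengap condition. The closest result is Theorem 7 of Wang et al. (2025), which we improve. We know of no earlier computational lower bound under their condition.

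**Hardness of rounding.** Larsen et al. (2024) show that derandomizing a multi-distribution classifier is NP-hard even when the distributions are known. Our instances become easy once the distributions are known.

**Statistical and computational limits.** Computational lower bounds for PCA-type problems usually rest on average-case conjectures (Berthet and Rigollet, 2013; Agterberg, 2026). Zhang et al. (2014) use a worst-case assumption to show that efficient sparse regression must pay for a small restricted eigenvalue, which resembles our factor $1/\delta$. Blanc et al. (2025) obtain tradeoffs in PAC learning by storing an NP witness in the unknown concept. We use the same general idea. Here the witness must also be certified by an eigengap and be stored at the largest amplitude that the upper bound permits.

**Tools.** Our second construction uses moment matching (Lepski et al., 1999; Cai and Low, 2011). The third uses information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020).

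### 1.3 Notations

We write $[m]=\{1,\dots,m\}$ and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Block-diagonal sums are written $\oplus$, and TV is total variation distance. Throughout, $K=\lceil\log_2n\rceil$. Positive constants $c,C$ may depend on $k$ and on the exponents $a,b$ of Section 2.2.

## 2 Definitions and Interpretations

### 2.1 Review of StablePCA

We observe $n$ independent samples from each source $N(0,\Sigma^{(l)})$, $l\in[L]$, in $\mathbb R^d$. The sample second-moment matrices are $\widehat\Sigma^{(l)}$. Let $\mathcal P^k$ be the set of rank-$k$ orthogonal projections. Its convex hull is the Fantope $\mathcal F^k=\{M:0\preceq M\preceq I,\ \operatorname{Tr}M=k\}$. Put
$$f(M)=\min_l\langle\Sigma^{(l)},M\rangle,\qquad \widehat f(M)=\min_l\langle\widehat\Sigma^{(l)},M\rangle,\qquad \mathrm{OPT}=\max_{\mathcal F^k}f .$$
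The *risk* of $M\in\mathcal F^k$ is $R(M)=\mathrm{OPT}-f(M)$.

For a probability vector $\omega$, let $\Sigma(\omega)=\sum_l\omega_l\Sigma^{(l)}$, and let $\phi(\omega)$ be the sum of its $k$ largest eigenvalues. A minimizer of $\phi$ is a *least favorable mixture*.

**Condition 1 (Eigengap).** Some least favorable mixture $\omega^*$ satisfies $\lambda_k(\Sigma(\omega^*))-\lambda_{k+1}(\Sigma(\omega^*))\ge\delta>0$.

Let $P^*$ project onto the top $k$ eigenvectors of $\Sigma(\omega^*)$. By Theorem 4 of Wang et al. (2025) and its proof, $P^*$ is the unique maximizer of $f$ over both $\mathcal P^k$ and $\mathcal F^k$, and $\mathrm{OPT}=\langle\Sigma(\omega^*),P^*\rangle$.

### 2.2 Formulation of the Estimation Problem

Let $\Theta(d,k,\delta)$ consist of all lists of at most $d$ covariance matrices that satisfy Condition 1 and $\frac12I\preceq\Sigma^{(l)}\preceq2I$. Their effective ranks are of order $d$. We fix $k\ge1$ and rational numbers $a\in(0,1)$ and $b>0$, and set
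$$d=\lceil n^a\rceil,\qquad \delta=n^{-b},\qquad \varepsilon_n=\frac1{\sqrt n}+\min\Big\{\frac d{\delta n},\sqrt{\frac dn}\Big\}.$$

An estimator $\widehat P\in\mathcal P^k$ *attains* $r_n$ if, for all large $n$ and every member of $\Theta(d,k,\delta)$, we have $R(\widehat P)\le r_n$ with probability at least $2/3$.

A *polynomial-time estimator* is a randomized algorithm that runs in time $n^{O(1)}$ and returns a rational basis of its subspace. As in Ma and Wu (2015), it receives discretized data: each coordinate is rounded to $n^{O(1)}$ binary digits.

### 2.3 Geometric Interpretation: One Hidden Bit

We describe sources by quadratic polynomials. For $q(w)=c_0+2\langle c_1,w\rangle+w^\top Aw$ on $\mathbb R^p$, with $A$ symmetric, put
$$[q]=\begin{pmatrix}c_0&c_1^\top\\ c_1&A\end{pmatrix}.$$
Call $q$ *admissible* if $\|[q]\|\le1/2$. In the source $N(0,I+[q])$, the line through $(1,w)$ explains variance $1+q(w)/(1+\|w\|^2)$.

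Take $p=k=1$, $h\le1/2$, $\delta\le1/4$ and a sign $s$. Consider the four sources
$$\pm\tfrac12(h^2-w^2),\qquad \pm4\delta h\,(w-sh).$$
The first pair requires $|w|=h$, and the second pair selects $w=sh$. The identity
$$2\delta\cdot\tfrac12(h^2-w^2)+\tfrac12\cdot4\delta hs\,(w-sh)=-\delta(w-sh)^2$$
gives a least favorable mixture with eigengap at least $\delta$.

The sign changes the variances only by $O(\delta h^2)$, so it cannot be learned if $h^2\le c/(\delta\sqrt n)$. This does little harm, because both lines $w=\pm h$ have risk at most $8\delta h^2$. So does the average of their two projections. The leading eigenvector of that average, however, is the line $w=0$, whose risk is at least $h^2/2$.

An estimator must therefore commit to a sign. With one bit, either choice will do. With many bits, further sources can require that the chosen signs satisfy a Boolean formula.

## 3 Convergence Analysis under the Eigengap

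We first bound the cost of rounding. The proofs for this section are in Appendix A.1.

**Proposition 1 (Loss from rounding).** *Assume Condition 1 and $\|\Sigma^{(l)}\|\le\rho$ for all $l$. If $P$ projects onto $k$ leading eigenvectors of $M\in\mathcal F^k$, then*
$$R(P)\le\Big(1+\frac\rho\delta\Big)R(M),\qquad |\widehat f(M)-\widehat f(P)|\le\max_l\|\widehat\Sigma^{(l)}\|\,\frac{R(M)}\delta .$$

The proposition is deterministic, so it also applies in the sub-Gaussian setting of Wang et al. If $\mathcal E$ is their bound for the relaxed output, it replaces the bound $\mathcal E+3\rho\sqrt{k\mathcal E/\delta}$ of their Theorem 7 by $\mathcal E+\rho\mathcal E/\delta$. The second inequality gives the same improvement for their certificate $\tau=\widehat f(M)-\widehat f(P)$.

The next result is the statistical benchmark. Part (a) follows the proof of their Theorem 5. In part (b), the dimension-dependent term is the classical single-source bound (see Vu and Lei, 2013).

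**Proposition 2 (Minimax rate).**

*(a) For large $n$ and every member of $\Theta(d,k,\delta)$, with probability at least $1-1/n$,*
$$R(M)\le2\{\widehat f(P^*)-\widehat f(M)\}+C\varepsilon_n\sqrt{\log n}\quad\text{for all }M\in\mathcal F^k.\tag{1}$$
*In particular, a maximizer of $\widehat f$ over $\mathcal P^k$ attains $C\varepsilon_n\sqrt{\log n}$.*

*(b) No estimator attains $c\,\varepsilon_n$.*

The *rounded estimator* maximizes $\widehat f$ over $\mathcal F^k$ to within $1/n$ and keeps $k$ leading eigenvectors. It runs in polynomial time, for example with the Mirror-Prox method used by Wang et al.

**Theorem 1 (Polynomial-time upper bound).** *The rounded estimator attains $C\min\{1,\varepsilon_n/\delta\}\sqrt{\log n}$.*

## 4 A Lower Bound for Polynomial-Time Estimators

### 4.1 Main Result

Define
$$\psi_n=\begin{cases}\dfrac1{\delta\sqrt n}+\dfrac{\min\{d,\sqrt n\}}{\delta^2n},&a+2b\le1,\\[2ex] 1,&a+2b>1.\end{cases}$$

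The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{cm})$. By the sparsification lemma (Impagliazzo et al., 2001) and padding, it excludes time $2^{o(m)}$ even for formulas with $m$ variables and at most $m$ clauses.

**Theorem 2 (Computational lower bound).** *Fix $k,a,b$ as in Section 2.2.*

*(a) If $\mathsf{NP}\ne\mathsf{RP}$, then for every $\eta>0$ no polynomial-time estimator attains $n^{-\eta}\psi_n$.*

*(b) Under rETH, no polynomial-time estimator attains $\psi_n/(\log n)^8$.*

The proof is in Appendix A.6. If $a\le1/2$ or $a+2b>1$, then $\psi_n$ is of the same order as $\min\{1,\varepsilon_n/\delta\}$. Theorems 1 and 2 then match, which gives the first three rows of Table 1.

The two theorems also locate the sample size at which a polynomially decaying risk becomes possible. Without a time limit, $n\gg d$ suffices. In polynomial time, $n\gg d/\delta^2$ suffices and $n\ll d/\delta^2$ does not.

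The barrier is not an integrality gap. Since $R(M)\ge0$, inequality (1) shows that $\widehat f(P^*)$ is within $C\varepsilon_n\sqrt{\log n}$ of the empirical relaxed optimum. A projection with a small certificate therefore exists, but it is hard to find.

### 4.2 Reduction from Satisfiability

For the rest of the paper, $\delta\le1/4$ and $n\ge256$.

**Definition 1 (Pinning).** Admissible polynomials $q_1,\dots,q_J$ *pin* $w^*\in\mathbb R^p$ if $q_j(w^*)\ge0$ for all $j$, and there are weights $\mu_j\ge0$ with $\sum_j\mu_j\le1$ such that
$$\sum_j\mu_jq_j(w)\le-\delta\|w-w^*\|^2\quad\text{for all }w.$$

When $p+k\le d$, we turn $q$ into a source in $\mathbb R^d$ by setting
$$\Sigma[q]=(I_{p+1}+[q])\oplus2I_{k-1}\oplus\tfrac12I_{d-p-k}.$$

**Lemma 1 (Pinning gives an eigengap).** *Suppose that $q_1,\dots,q_L$ pin $w^*$, with $L\le d$ and $p+k\le d$.*

*(a) The list $(\Sigma[q_l])_l$ belongs to $\Theta(d,k,\delta)$, and $\mathrm{OPT}=2k-1$.*

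*(b) Suppose that $g_0(w)=\frac12(1-\|w\|^2)$ is in the list. From any $P\in\mathcal P^k$ with $R(P)\le\epsilon\le1/4$, one can compute a point $w$ with $q_l(w)\ge-4\epsilon$ for all $l$. The computation takes polynomial time and does not use the $q_l$.*

The proof is in Appendix B.1.

**Definition 2 (Hiding scheme).** A *hiding scheme* for $m$ bits, with amplitude $h\in(0,1]$ and size $S$, has fixed unit vectors $u_1,\dots,u_m\in\mathbb R^p$. To each $s\in\{\pm1\}^m$ it assigns a random point $w^*$ and random polynomials $q_1,\dots,q_J$, where $p,J\le S$. We require the following.

- **Encoding.** Almost surely, the $q_j$ pin $w^*$, $\|w^*\|\le1$, and $\langle u_i,w^*\rangle=hs_i$ for all $i$.
- **Hiding.** Let $\mathbb Q_s$ be the law of $n$ samples from each $N(0,I+[q_j])$, averaged over the random polynomials. Then $\mathrm{TV}(\mathbb Q_s,\mathbb Q_{s'})\le1/4$ for all $s,s'$.

**Proposition 3 (Reduction).** *Take a hiding scheme with $S+2m+k\le d$. Suppose that an estimator has risk at most $h^2/32$ with probability at least $2/3$ throughout $\Theta(d,k,\delta)$. Let $F$ be a satisfiable 3-CNF formula with $m$ variables and at most $m$ clauses. Then one draw from $\mathbb Q_{(1,\dots,1)}$, some Gaussian samples with known covariances, and one call to the estimator yield a satisfying assignment with probability at least $5/12$.*

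The proof is in Appendix A.2.

## 5 Three Hiding Schemes

It remains to make $h^2$ nearly as large as $\psi_n$. We will take $m$ to be a small power of $n$, or polylogarithmic, so losses polynomial in $m$ and $K$ are harmless. The proofs are in Appendices A.3–A.5.

### 5.1 Hiding in Variances

This is the example of Section 2.3 with $m$ bits. Let $p=m$, let $u_i$ be the coordinate vectors, and put
$$h^2=\frac1{50\,m^{3/2}\delta\sqrt n},\qquad \beta=4\delta hm,\qquad w^*=hs.$$
The polynomials are $q^{\rm ball}=\frac12(mh^2-\|w\|^2)$ and $q_{i,\pm}=\pm\beta(w_i-hs_i)$ for $i\in[m]$.

**Proposition 4.** *If $m\le n$ and $\delta\ge n^{-1/2}$, this is a hiding scheme of size $3m$.*

### 5.2 Hiding in the Parity of a Polygon Vertex

To gain a factor of the dimension, we spread each bit over $D$ blocks. Each block holds a vertex of a regular $2K$-gon, and the bit is the parity of that vertex. Linear inequalities can read the parity exactly. Noisy observations cannot, because the even and odd vertices have the same moments below degree $K$.

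Let $N=mD$ and $w=(y_j,z_j)_{j\in[N]}$, with $y_j\in\mathbb R^2$ and $z_j\in\mathbb R$. Split $[N]$ into groups $G_1,\dots,G_m$ of size $D$, and define $u_i$ by $\langle u_i,w\rangle=D^{-1/2}\sum_{j\in G_i}z_j$. Put
$$\beta=\frac1{16\sqrt n},\qquad\sigma=\frac\beta{8\delta},\qquad\zeta=\frac\sigma{K^2},\qquad \xi_r=\Big(\cos\frac{\pi r}K,\ \sin\frac{\pi r}K\Big)\quad(r\in\mathbb Z_{2K}).$$

For $j\in G_i$, draw $r_j$ independently and uniformly subject to $(-1)^{r_j}=s_i$. Set $y_j^*=\sigma\xi_{r_j}$ and $z_j^*=(-1)^{r_j}\zeta$. The polynomials are
$$\begin{aligned}
q^{\rm ball}&=\tfrac12\{N(\sigma^2+\zeta^2)-\|w\|^2\},\\
q_{j,r}&=\tfrac14\big\{((-1)^rz_j-\zeta)-(\langle\xi_r,y_j\rangle-\sigma)\big\}\qquad(j\in[N],\ r\in\mathbb Z_{2K}),\\
q^{\rm hid}&=2\beta\sum_j(\langle\xi_{r_j},y_j\rangle-\sigma).
\end{aligned}$$

**Proposition 5.** *If $mD\le\min\{\sqrt n,\delta^2n\}$, this is a hiding scheme of size $3mKD$ with*
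$$h^2=\frac D{2^{14}K^4\delta^2n}.$$

Only $q^{\rm hid}$ depends on the hidden data. The resulting lower bound thus holds even if all covariance matrices but one are given to the estimator.

### 5.3 Hiding along a Chain

When $\delta\ll\sqrt{d/n}$, we pass each bit through a chain of weakly correlated random directions. For one bit $s$, take variables $y_0,y_{K+1}\in\mathbb R$ and $y_1,\dots,y_K\in\mathbb R^D$. Let $v_0=1$ and $v_{K+1}=s$, and draw $v_1,\dots,v_K$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Put
$$h^2=\frac1{m(K+2)},\qquad\gamma=2m(K+2)^3\delta,\qquad y_t^*=hv_t,\qquad\alpha_t=\langle v_t,y_t\rangle .$$
The polynomials are
$$\begin{aligned}
q^{\rm anc}&=-\tfrac14(y_0-h)^2,\\
q_t^{\rm ball}&=\tfrac12(h^2-\|y_t\|^2)&&(0\le t\le K+1),\\
q_t^{\rm link}&=2\gamma(\alpha_t\alpha_{t+1}-h^2)+\gamma^2(\alpha_{t+1}^2-h^2)&&(0\le t\le K).
\end{aligned}$$
We use $m$ independent chains on disjoint variables. The vector $u_i$ selects the coordinate $y_{K+1}$ of chain $i$.

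**Proposition 6.** *If $m\le n$ and $288\gamma^2n\le D\le n$, this is a hiding scheme of size $3mKD$.*

## 6 Conclusions and Discussions

An eigengap at a least favorable mixture makes population StablePCA a convex problem, but it does not make the minimax rate efficiently attainable. For $n\ge d^2$ and for $n\ll d/\delta^2$, keeping the leading eigenvectors of the relaxed solution already gives the best polynomial-time exponent.

We have not determined that exponent when $d/\delta^2\le n\ll d^2$, where Theorems 1 and 2 differ by a factor $d/\sqrt n$. The polygon construction stops at about $\sqrt n$ blocks, because each block uses mixture weight of order $n^{-1/2}$, up to logarithms.

Our instances also use a growing number of sources. Some growth is necessary, by the algorithm of Tantipongpipat et al. (2019). Finally, the lower bound is a worst-case statement, and it does not exclude faster rates in structured models such as shared latent factor models.

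## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30.

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Blanc, G., Koch, C., Strassle, C. and Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

Cai, T. T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Fries, A., Reichstein, M., Blei, D. and Peters, J. (2026). Worst-case low-rank approximations. arXiv:2603.11304.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

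Larsen, K. G., Montasser, O. and Zhivotovskiy, N. (2024). Derandomizing multi-distribution learning. arXiv:2409.17567.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

Samadi, S., Tantipongpipat, U., Morgenstern, J., Singh, M. and Vempala, S. (2018). The price of fair PCA: one extra dimension. *NeurIPS*.

Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J. and Vempala, S. (2019). Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

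Vu, V., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection. *NeurIPS*.

Vu, V. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.

Wang, Z., Liu, M., Lei, J., Bach, F. and Guo, Z. (2025). StablePCA: distributionally robust learning of shared representations from multi-source data. arXiv:2505.00940.

Xu, C., Yang, Y. and Wood, A. T. A. (2026). Fairness-regularized principal component analysis. arXiv:2611.33840.

Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## Appendix A. Proofs of Main Results

We use two elementary facts. If $\Sigma,\Sigma'\succeq\frac12I$, the symmetrized Kullback–Leibler divergence between the centered Gaussians is
$$\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2\le2\|\Sigma-\Sigma'\|_F^2 .$$
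By Pinsker's inequality, the sample laws of two such lists of sources satisfy
$$2\,\mathrm{TV}^2\le\mathrm{KL}\le2n\sum_l\|\Sigma^{(l)}-\Sigma'^{(l)}\|_F^2.\tag{2}$$
The second fact is the identity
$$-\|w-w^*\|^2=(\|w^*\|^2-\|w\|^2)+2\langle w^*,w-w^*\rangle.\tag{3}$$

### A.1 Proofs of Propositions 1 and 2 and Theorem 1

**Proposition 1.** Let $t=k-\langle M,P^*\rangle$. In an eigenbasis of $\Sigma(\omega^*)$, with eigenvalues $\lambda_i$, we have $t=\sum_{i\le k}(1-M_{ii})=\sum_{i>k}M_{ii}$. As in the curvature lemma of Vu et al. (2013),
$$R(M)\ge\langle\Sigma(\omega^*),P^*-M\rangle=\sum_{i\le k}\lambda_i(1-M_{ii})-\sum_{i>k}\lambda_iM_{ii}\ge\delta t.\tag{4}$$

The matrices $M$ and $P$ commute. The positive and negative parts of $M-P$ both have trace $k-\langle M,P\rangle$. This is at most $t$, because $P$ maximizes $\langle M,\cdot\rangle$ over $\mathcal P^k$. Hence $|\langle A,M-P\rangle|\le\|A\|t$ for every $A\succeq0$. Apply this to each $\Sigma^{(l)}$ and $\widehat\Sigma^{(l)}$, and use (4). ∎

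**Proposition 2(a).** Let $\Delta_l=\widehat\Sigma^{(l)}-\Sigma^{(l)}$. We use covariance concentration and Bernstein's inequality (Vershynin, 2018, Sections 4.7 and 2.8), with a union bound. Since $\log n\le d\le n$, with probability at least $1-1/n$,
$$\max_l\|\Delta_l\|\le C\sqrt{d/n},\qquad\max_l|\langle\Delta_l,P^*\rangle|\le C\sqrt{(\log n)/n}.$$
On this event,
$$R(M)\le\widehat f(P^*)-\widehat f(M)+C\sqrt{(\log n)/n}+C\sqrt{d/n}\,\|M-P^*\|_* .$$

The matrix $M-P^*$ has trace zero and at most $k$ negative eigenvalues. Thus $\|M-P^*\|_*\le2\sqrt k\|M-P^*\|_F\le2\sqrt{2kt}$. By (4), $t\le\min\{k,R(M)/\delta\}$. The last term of the display is therefore at most $R(M)/2+C\min\{d/(\delta n),\sqrt{d/n}\}$. Rearranging gives (1). ∎

**Proposition 2(b).** For the term $n^{-1/2}$, take the scheme of Proposition 4 with $m=1$ and eigengap $1/4$, and add $g_0$. Then $\beta=h$ and $h^2=2/(25\sqrt n)$. By Lemma 1, a projection with risk at most $h^2/5$ gives a point $w$ with $|w-hs|\le4h/5$, which reveals $s$. Doing so with probability $2/3$ under both signs contradicts $\mathrm{TV}\le1/4$.

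For the other term, let $p=d-k$, $\gamma=\max\{\delta,\sqrt{d/n}\}$ and $t=c_1d/(\gamma^2n)\le c_1$, with $c_1$ small. The Varshamov–Gilbert bound gives at least $e^{p/8}$ vectors $s\in\{\pm1\}^p$ at pairwise Hamming distance at least $p/4$. Put $v_s=(\sqrt{1-t},\sqrt{t/p}\,s)$ and use the single source $(I+\gamma v_sv_s^\top)\oplus2I_{k-1}$. For distinct $s,s'$,
$$t\le\|v_sv_s^\top-v_{s'}v_{s'}^\top\|_F^2\le8t.$$
By (2), the pairwise divergences are at most $16c_1d$.

The range of any $P\in\mathcal P^k$ contains a unit vector $x$ in the first block, and $R(P)\ge\frac\gamma2\|xx^\top-v_sv_s^\top\|_F^2$. A risk below $\gamma t/8$ therefore identifies $s$. By Fano's inequality, this cannot happen with probability $2/3$ for every $s$ when $c_1$ is small and $d$ is large. Finally, $\gamma t=c_1\min\{d/(\delta n),\sqrt{d/n}\}$. ∎

**Theorem 1.** The relaxed solution $\widehat M$ has $\widehat f(\widehat M)\ge\widehat f(P^*)-1/n$. So (1) gives $R(\widehat M)\le C\varepsilon_n\sqrt{\log n}$. Apply Proposition 1 with $\rho=2$, and note that $R\le2k$ always. ∎

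### A.2 Proof of Proposition 3

**Step 1: sources that check the formula.** Add to the scheme the polynomial $g_0$ and the polynomials
$$g_i(w)=\tfrac12(\langle u_i,w\rangle^2-h^2),\qquad i\in[m].$$
For each clause $C$, with variables $i_1,i_2,i_3$ and literal signs $e_1,e_2,e_3$, also add
$$g_C(w)=\tfrac15\Big(h+\sum_{j=1}^3e_j\langle u_{i_j},w\rangle\Big).$$
These polynomials are admissible and do not depend on $s$. There are at most $d$ polynomials in total.

Let $s$ satisfy $F$. All added polynomials are then nonnegative at $w^*$, so the enlarged list pins $w^*$. By Lemma 1(a), its sources lie in $\Theta(d,k,\delta)$ almost surely.

**Step 2: decoding.** Run the estimator on these sources. With probability at least $2/3$, Lemma 1(b) yields a point $w$ at which every polynomial is at least $-h^2/8$. The $g_i$ then give $|\langle u_i,w\rangle|\ge\sqrt3h/2$.

Put $\widehat s_i=\operatorname{sign}\langle u_i,w\rangle$. If $\widehat s$ violated a clause $C$, then
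$$g_C(w)\le\tfrac15\big(1-\tfrac{3\sqrt3}2\big)h<-h^2/8,$$
a contradiction. Hence $\widehat s$ satisfies $F$.

**Step 3: removing the witness.** The input to the estimator consists of a draw from $\mathbb Q_s$ and independent Gaussian variables whose law does not depend on $s$. The decoding does not use $s$. Replacing $\mathbb Q_s$ by $\mathbb Q_{(1,\dots,1)}$ therefore lowers the probability that $\widehat s$ satisfies $F$ by at most $1/4$. ∎

### A.3 Proof of Proposition 4

We have $mh^2\le1$ and $\beta^2=\frac{16}{50}\delta\sqrt{m/n}\le\frac19$. So $\|w^*\|\le1$, $q^{\rm ball}$ is admissible, and $\|[q_{i,\pm}]\|\le\beta(h+\frac12)\le\frac12$. All the polynomials vanish at $w^*$. By (3),
$$-\delta\|w-w^*\|^2=2\delta\,q^{\rm ball}+\frac1{2m}\sum_iq_{i,s_i}.$$
The weights sum to $2\delta+\frac12\le1$.

Changing $s$ changes only the corner entry of each $[q_{i,\pm}]$, by at most $2\beta h$. By (2),
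$$\mathrm{TV}^2\le2mn(2\beta h)^2=128\,nm^3\delta^2h^4=\frac{128}{2500}<\frac1{16}.\qquad∎$$

### A.4 Proof of Proposition 5

**Step 1: encoding.** The assumptions give $N\sigma^2\le2^{-14}$ and $\beta N\le1/16$. Hence $\|w^*\|\le1$ and $q^{\rm ball}$ is admissible. Also,
$$\|[q_{j,r}]\|\le\frac\sigma4+\frac{\sqrt2}8\le\frac12,\qquad\|[q^{\rm hid}]\|\le2\beta\sigma N+\beta\sqrt N\le\frac12 .$$
We have $\langle u_i,w^*\rangle=\zeta\sqrt D\,s_i$, which gives the stated amplitude.

The polynomials $q^{\rm ball}$, $q^{\rm hid}$ and $q_{j,r_j}$ vanish at $w^*$. For $r\ne r_j$, the bound $\sin(\pi/2K)\ge1/K$ gives
$$4q_{j,r}(w^*)\ge-2\zeta+\sigma\Big(1-\cos\frac\pi K\Big)=-2\zeta+2\sigma\sin^2\frac\pi{2K}\ge0.$$
Moreover,
$$\langle w^*,w-w^*\rangle=\sum_j\big\{\sigma(\langle\xi_{r_j},y_j\rangle-\sigma)+\zeta((-1)^{r_j}z_j-\zeta)\big\}=\frac{\sigma+\zeta}{2\beta}q^{\rm hid}+4\zeta\sum_jq_{j,r_j}.$$
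By (3),
$$-\delta\|w-w^*\|^2=2\delta\,q^{\rm ball}+\frac{\delta(\sigma+\zeta)}\beta q^{\rm hid}+8\delta\zeta\sum_jq_{j,r_j}.$$
The weights sum to at most $\frac12+\frac14+\beta N<1$.

**Step 2: reduction to independent blocks.** Only the source $q^{\rm hid}$ matters for hiding. Let $\theta=(\xi_{r_j})_j$, so that $\|\theta\|^2=N$. In this source the first coordinate $X_0$ has variance $\nu=1-2\beta\sigma N\ge1/2$. The $y$-coordinates $Y$ have covariance $I$, and $\operatorname{Cov}(X_0,Y)=\beta\theta$. The $z$-coordinates are independent noise.

Add $(\beta^2/\nu)\theta\theta^\top$ to the covariance of $Y$. By (2), this moves the sample law by at most $\sqrt n\,\beta^2N/\nu\le1/128$ in total variation. In the modified source,
$$Y=(\beta/\nu)X_0\theta+G,$$
with $G$ standard Gaussian and independent of $X_0$.

Condition on the vector $\mathbf x\in\mathbb R^n$ of observed values of $X_0$, whose law does not depend on $s$. Project the data of block $j$ onto $\mathbf x/\|\mathbf x\|$. This gives an observation $N(\kappa\xi_{r_j},I_2)$ with $\kappa=\beta\|\mathbf x\|/\nu$, and the remaining data are independent noise. Given $s$ and $\mathbf x$, the blocks are independent. Since $\mathbb E\kappa^2=\beta^2n/\nu\le1/128$, we have $\kappa\le1$ except with probability $1/128$.

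**Step 3: moment matching.** Let $\kappa\le1$, and let $\ell_r$ be the density of $N(\kappa\xi_r,I_2)$ relative to $N(0,I_2)$. Under the latter law, $\mathbb E\,\ell_r\ell_{r'}=\exp(\kappa^2\langle\xi_r,\xi_{r'}\rangle)$. Let $\ell_+$ and $\ell_-$ be the averages over even and odd $r$. Then
$$\mathbb E(\ell_+-\ell_-)^2=\frac2K\sum_{i\ge0}\frac{\kappa^{2i}}{i!}\sum_{r\in\mathbb Z_{2K}}(-1)^r\cos^i\frac{\pi r}K .$$

The function $\cos^i$ contains only frequencies of absolute value at most $i$, whereas $(-1)^r$ has frequency $K$ modulo $2K$. The inner sum thus vanishes for $i<K$. It follows that
$$\mathbb E(\ell_+-\ell_-)^2\le4\sum_{i\ge K}\frac1{i!}\le\frac8{K!}.$$

Since $K\ge8$, we have $K!\ge128\cdot2^K\ge128n$. The two laws of one block are therefore within total variation $\sqrt{2/K!}\le1/(8\sqrt n)$. Sum over the $N\le\sqrt n$ blocks and add the errors of Step 2:
$$\mathrm{TV}(\mathbb Q_s,\mathbb Q_{s'})\le\frac18+\frac3{128}<\frac14 .\qquad∎$$

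### A.5 Proof of Proposition 6

We need the following form of the information-percolation bound of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). Appendix B.2 includes a proof.

**Lemma 2.** *Give the vertices of a finite graph independent uniform signs $\chi_j$. On each edge $e=\{j,j'\}$, observe $\mu_e\chi_j\chi_{j'}$ plus independent $N(0,1)$ noise, where $\mu_e^2\le1$. Call these observations $Z$. Open each edge $e$ independently with probability $\mu_e^2$. Then, for any two vertices $i,i'$,*
$$\mathbb E\big(\mathbb E[\chi_i\chi_{i'}\mid Z]\big)^2\le\mathbb P(\text{an open path joins }i\text{ and }i').$$

**Step 1: encoding.** The assumptions give $\gamma\le1/16$, so all the polynomials are admissible. They all vanish at $w^*$. Also $\|w^*\|=1$ and $\langle u_i,w^*\rangle=hs_i$.

In one chain, put $\pi_t=\|y_t\|^2-\alpha_t^2\ge0$. Expanding gives
$$\gamma^{-1}q_t^{\rm link}+2q_t^{\rm ball}+2(1+\gamma)q_{t+1}^{\rm ball}=-(\alpha_t-\alpha_{t+1})^2-\pi_t-(1+\gamma)\pi_{t+1}.$$
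Sum over $0\le t\le K$ and add $4q^{\rm anc}$. The result is at most
$$-(\alpha_0-h)^2-\sum_{t=0}^K(\alpha_t-\alpha_{t+1})^2-\sum_{t=0}^{K+1}\pi_t\ \le\ -\frac1{(K+2)^2}\sum_{t=0}^{K+1}\|y_t-hv_t\|^2 .$$
The inequality holds because $\|y_t-hv_t\|^2=(\alpha_t-h)^2+\pi_t$, and $\alpha_t-h$ is a signed sum of at most $K+2$ of the differences on the left.

The weights used sum to $4+(K+1)(\gamma^{-1}+4+2\gamma)\le2(K+2)/\gamma$. Multiply by $\delta(K+2)^2$ and sum over the $m$ chains. The total weight is at most $2m(K+2)^3\delta/\gamma=1$, so the polynomials pin $w^*$.

**Step 2: reduction to independent edge observations.** Only the link sources depend on the hidden data. Let $D_t$ be the dimension of $y_t$. In link $t$, the samples of blocks $t$ and $t+1$ form matrices
$$X\in\mathbb R^{n\times D_t},\qquad Y=\gamma Xv_tv_{t+1}^\top+G,$$
where $X$ and $G$ are independent standard Gaussian matrices. The other coordinates are independent of these and have a fixed law.

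Let $Z_t=\gamma v_tv_{t+1}^\top+G'/(3\sqrt n)$, and let $G',G''$ be fresh standard Gaussian matrices. If $\|X\|\le3\sqrt n$, then
$$XZ_t+\big(I-XX^\top/(9n)\big)^{1/2}G''$$
has the same conditional law as $Y$.

The standard bound $\mathbb P(\|X\|>\sqrt n+\sqrt{D_t}+x)\le e^{-x^2/2}$ shows that $\|X\|\le3\sqrt n$ fails with probability at most $e^{-n/2}$. The law of $X$ does not depend on the hidden data. Hence
$$\mathrm{TV}(\mathbb Q_s,\mathbb Q_{s'})\le m(K+1)e^{-n/2}+m\Delta,\tag{5}$$
where $\Delta$ is the total variation distance between the laws of $Z=(Z_0,\dots,Z_K)$ under the two values of one bit.

**Step 3: percolation.** Form a graph on the coordinates of one chain by joining all pairs in consecutive layers. Label each vertex by the sign of its entry in $v_t$. Take the bit $s$ uniform, and multiply all labels by one independent uniform sign. This leaves $Z$ unchanged and makes the labels independent and uniform. The bit $s$ is the product of the two end labels.

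The entries of $3\sqrt nZ_t$ are the observations of Lemma 2. Put $\lambda=9n\gamma^2/D\le1/32$. Then $\mu_e^2=\lambda$ on edges at either end vertex, and $\mu_e^2=\lambda/D$ on the inner edges.

A simple path between the ends has two end edges and $j\ge K-1$ inner edges. There are at most $D(2D)^j$ such paths. Therefore
$$\Delta^2=\big(\mathbb E\,|\mathbb E[s\mid Z]|\big)^2\le D\lambda^2\sum_{j\ge K-1}(2\lambda)^j\le D\,16^{-K}\le n^{-3}.$$
As $m\le n$ and $n\ge256$, the right side of (5) is below $1/4$. ∎

### A.6 Proof of Theorem 2

**Step 1: choice of scheme.** We claim that there is $c_0>0$ with the following property. For large $n$ and all $m\le n^{c_0}$, some scheme of Section 5 has size at most $d/2$ and
$$h^2\ge\frac{c\,\psi_n}{m^{3/2}+mK^5}.\tag{6}$$

Suppose that $a+2b\le1$, and take $c_0<\min\{a,1/2\}$. Then $\delta\ge n^{-1/2}$ and $d\le2\delta^2n$. Proposition 4 gives (6) for the first term of $\psi_n$. Proposition 5, with $D=\lfloor\min\{d,\sqrt n\}/(6mK)\rfloor$, gives it for the second. We use the scheme for the term with the larger exponent.

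Suppose that $a+2b>1$, and take $c_0<\min\{a,(a+2b-1)/3\}$. Use Proposition 6 with $D=\lfloor d/(6mK)\rfloor$. Its hypothesis holds for large $n$, because $m^3K^7\delta^2n=o(d)$.

In both cases $S+2m+k\le d$ for large $n$.

**Step 2: simulation.** The data needed in Proposition 3 follow an explicit mixture of Gaussians. The mixing variables are uniform on finite sets. The covariances have eigenvalues in $[1/2,2]$ and can be computed to polynomially many digits in polynomial time.

Generate the samples with $n$ more digits of accuracy than the estimator reads. The chance that some coordinate lies this close to a rounding boundary is exponentially small. So the rounded data can be simulated in time $n^{O(1)}$ to within total variation $1/100$.

Hence an estimator that attains $h^2/32$ finds a satisfying assignment of any satisfiable formula, with probability above $1/3$, in time $n^{O(1)}$. We check the assignment, so an unsatisfiable formula is never accepted.

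**Step 3: choice of $n$.** For (a), take $n=m^j$ with a fixed integer $j>\max\{1/c_0,2/\eta\}$. By (6), $n^{-\eta}\psi_n\le h^2/32$ for large $m$. A polynomial-time estimator attaining $n^{-\eta}\psi_n$ would therefore put 3-SAT in $\mathsf{RP}$.

For (b), take $n=2^{\lceil\sqrt m\rceil}$, so that $m\le K^2$. Then (6) gives $h^2\ge c\psi_n/K^7$. A polynomial-time estimator attaining $\psi_n/(\log n)^8$ would decide these formulas in randomized time $2^{O(\sqrt m)}$, contrary to rETH. ∎

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

(a) Admissibility gives $\frac12I\preceq\Sigma[q_l]\preceq2I$. Let $\omega=\mu/\sum_l\mu_l$ and $B=\sum_l\omega_l[q_l]$. Let $v$ be the unit vector along $(1,w^*)$. Homogenizing the pinning inequality gives, for $x=(x_0,x')$,
$$x^\top Bx\le-\delta\|x'-x_0w^*\|^2=-\delta\|x-x_0(1,w^*)\|^2\le-\delta\,x^\top(I-vv^\top)x .$$
Also $v^\top[q_l]v\ge0$ for every $l$. Hence $\lambda_1(B)=0$ and $\lambda_2(B)\le-\delta$.

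The matrix $\Sigma(\omega)$ thus has the eigenvalue $2$ with multiplicity $k-1$, then the eigenvalue $1$, and all other eigenvalues are at most $1-\delta$. In particular, $\phi(\omega)=2k-1$.

The projection $P^\circ=vv^\top\oplus I_{k-1}\oplus0$ has $f(P^\circ)\ge2k-1$. For every mixture $\omega'$, we have $f(P^\circ)\le\mathrm{OPT}\le\phi(\omega')$. So $\omega$ is least favorable and $\mathrm{OPT}=2k-1$.

(b) The range of $P$ has dimension $k$, so it contains a unit vector $x=(x_0,x',0,x'')$ that vanishes on the middle $k-1$ coordinates. Gaussian elimination finds $x$ up to scale. The matrix $P-xx^\top$ is a projection of rank $k-1$ and explains variance at most $2(k-1)$. Therefore $x^\top\Sigma[q_l]x\ge1-\epsilon$, that is,
$$(x_0,x')^\top[q_l](x_0,x')-\tfrac12\|x''\|^2\ge-\epsilon\quad\text{for all }l.$$
For $g_0$ this reads $x_0^2-\frac12\ge-\epsilon$, so $x_0^2\ge1/4$. With $w=x'/x_0$, we obtain $q_l(w)\ge-\epsilon/x_0^2\ge-4\epsilon$. ∎

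### B.2 Proof of Lemma 2

Let $T=\chi_i\chi_{i'}$. We replace the Gaussian observations one at a time. The new observation on $e=\{j,j'\}$ reveals $B=\chi_j\chi_{j'}$ with probability $\mu_e^2$, and otherwise reveals nothing. We show that a replacement does not decrease the second moment of the posterior mean of $T$.

Condition on the observations on all other edges, and let $\pi$ be the conditional probability that $B=1$. We may assume $0<\pi<1$. The conditional mean of $T$ given $B$ is affine in $B$, and the observation $Y$ on $e$ depends on the signs only through $B$. It therefore suffices to compare $\operatorname{Var}(\mathbb E[B\mid Y])$ for the two kinds of observation.

For the new observation, this variance is $\mu_e^2\operatorname{Var}(B)$. For the Gaussian one, with densities $p_\pm$ under $B=\pm1$,
$$\frac{\operatorname{Var}(\mathbb E[B\mid Y])}{\operatorname{Var}(B)}=\int\frac{\pi(1-\pi)(p_+-p_-)^2}{\pi p_++(1-\pi)p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2=2(1-e^{-\mu_e^2/2})\le\mu_e^2 .$$
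The first inequality uses $\pi(1-\pi)(\sqrt{p_+}+\sqrt{p_-})^2\le\pi p_++(1-\pi)p_-$, which follows from Cauchy–Schwarz.

After all replacements, $T$ is known if revealed edges join $i$ and $i'$. Otherwise, flipping every sign in the component of $i$ preserves the observations and reverses $T$, so the posterior mean of $T$ is zero. The final second moment is thus the probability that $i$ and $i'$ are joined. ∎
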